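# The Optimal Worst-Case Gap for Environmentally Equitable Geographical Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Equity-aware geographical load balancing (GLB) routes AI inference requests among $N$ data centers to minimize the energy cost plus the largest regional carbon and water impacts. Li, Yang, Wierman and Ren proved that their online algorithm stays within an additive constant of the offline optimum on arbitrary inputs. Their constant grows like $N^{1/3}$. We show that, over long horizons, the best possible gap is

$$\Big(1-(1+o(1))\frac{\ln\ln N}{\ln N}\Big)R,$$

where $R$ is the Lipschitz bound on the range of the equity cost. We also consider an operator who specifies a footprint budget $b\in(0,1)$ for the offline benchmark. Here we obtain the gap $(1-b)(1-N^{-b/(1-b)})R$, which is exactly optimal whenever $b=1/K$ and $N$ is a $(K-1)$st power. All upper bounds come from one dual update, which stores the largest past multipliers of each region and repeatedly replaces the smallest of them.

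## 1 Introduction

Serving large AI models takes a great deal of electricity and water, and the resulting harm depends on where the work is done. Routing that minimizes the total footprint can concentrate this harm in a few regions. Li, Yang, Wierman and Ren [1] therefore proposed to penalize the long-term carbon and water impacts of the worst-affected regions. These penalties are settled only at the end of the horizon, whereas requests must be routed as they arrive.

The main theorem of [1] states that their dual mirror descent algorithm, eGLB, costs at most $O(1)$ more than the offline optimum. They left open whether this gap can be removed. For general fairness regularizers, Li, Han, Wierman and Ren [2] later proved an $\Omega(1)$ lower bound. These results leave the size of the best gap undetermined. In fact, the bound of [1] exceeds the gap $R$ guaranteed by ignoring equity altogether (Section 3.1).

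In this paper, we prove three results for arbitrary inputs and arbitrary convex, region-specific impact functions.

* **Without side information**, the gap can be made strictly smaller than $R$ for every $N\ge3$. For large $N$ and long horizons, it is at most $\big(1-(1-o(1))\frac{\ln\ln N}{\ln N}\big)R$ (Theorem 1).
* **With a footprint budget** $b$, the gap is at most $(1-b)(1-N^{-b/(1-b)})R$, with no error term (Theorem 2).
* **No online algorithm**, even a randomized one, improves the leading constant of the $\ln\ln N/\ln N$ term. The budgeted bound is exactly optimal for infinitely many pairs $(N,b)$ (Theorem 3).

For ten data centers, as in the experiments of [1], and no idle energy, the guarantee without side information drops from more than $4R$ to $0.641R$.

## 2 Problem Formulation

We use the model of [1], with $N\ge3$ data centers and $T$ time slots. In slot $t$, gateway $j$ receives workload $\lambda_{j,t}$ and sends $x_{ij}(t)\ge0$ to data center $i$. A decision is feasible if it uses only permitted gateway–data center pairs, routes all workloads, and respects each capacity $M_i$. The feasible set $\mathcal X_t$ is compact and convex, and is assumed nonempty.

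**Energy cost.** A decision $x\in\mathcal X_t$ has energy cost $g_t(x)$.

**Carbon and water footprints.** At data center $i$, it has carbon footprint $c_{i,t}(x)\in[0,\bar z_c]$ and water footprint $w_{i,t}(x)\in[0,\bar z_w]$.

We take these functions to be continuous and convex, which includes the affine energy model of [1]. Appendix A treats nonconvex functions. The set $\mathcal X_t$ and the functions of slot $t$ are revealed just before $x(t)$ is chosen. We make no stochastic assumption.

## 3 Environmentally Equitable GLB

### 3.1 Objective

For each footprint type $k\in\{c,w\}$, region $i$ has a convex, nondecreasing, $\theta$-Lipschitz impact function $\mathcal H_{i,k}$ on $[0,\bar z_k]$. With weights $\mu_c,\mu_w\ge0$, the cost of a decision sequence $x$ is

$$\mathrm{cost}(x)=\frac1T\sum_t g_t(x(t))+\mu_c\max_i\mathcal H_{i,c}\Big(\frac1T\sum_t c_{i,t}(x(t))\Big)+\mu_w\max_i\mathcal H_{i,w}\Big(\frac1T\sum_t w_{i,t}(x(t))\Big).$$

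Let $x^*$ be an offline minimizer. The *gap* of $x$ is $\mathrm{cost}(x)-\mathrm{cost}(x^*)$. Put

$$R_k=\mu_k\theta\bar z_k,\qquad R=R_c+R_w,$$

and assume $R>0$.

It is convenient to normalize. Call a pair $a=(i,k)$ an *account*, and let $v_{a,t}(x)\in[0,1]$ be its footprint in slot $t$ divided by $\bar z_k$. Define

$$G(x)=\frac1T\sum_t g_t(x(t)),\qquad u_a(x)=\frac1T\sum_t v_{a,t}(x(t)),\qquad h_a(s)=\frac{\mathcal H_{i,k}(\bar z_k s)}{\theta\bar z_k}.$$

For $u\in[0,1]^{2N}$, let $F_k(u)=\max_i h_{i,k}(u_{i,k})$ and $F=R_cF_c+R_wF_w$. Then $F$ is convex and $\mathrm{cost}(x)=G(x)+F(u(x))$. Each $h_a$ is nondecreasing and 1-Lipschitz, so

$$F_k(u)\le F_k(u')+\max_i\,(u_{i,k}-u'_{i,k})^+. \tag{1}$$

Let $x^0$ be the policy that minimizes $g_t$ in every slot. By (1), its gap is at most $R$.

For comparison, Theorem 1 of [1] bounds the gap of eGLB with learning rate $\eta$ by

$$\eta BT+C\sqrt{\tfrac2T\big(B+\tfrac{MD}{\eta}\big)}. \tag{2}$$

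Here $B=\frac N2(\bar z_c^2+\bar z_w^2)$, $C=\theta(\mu_c+\mu_w)$, $M=\max_iM_i$ and $D=\theta(\mu_cc_m+\mu_ww_m)$, where $c_m,w_m$ bound the derivatives of the footprints with respect to load. Since $BC^2\ge NR^2/2$, the AM–GM inequality shows that, for every $\eta$, expression (2) is at least

$$3\,(BC^2MD/2)^{1/3}\ \ge\ 3(N/4)^{1/3}\min\{R,MD\}.$$

Any two decisions differ in footprint by at most $Mc_m$ or $Mw_m$. Hence the gap of $x^0$ is at most $\min\{R,MD\}$, which is already below (2). We measure gaps in units of $R$, noting that $MD\ge R$ when there is no idle energy and $\bar z_c,\bar z_w$ are the largest possible footprints.

### 3.2 An Online Algorithm

Call $1-v_{a,t}$ the *headroom* of account $a$ in slot $t$, and view a dual multiplier as its price. A benchmark with $u_a\le m/T$ can fully load the account in only $m$ slots. Its headroom is therefore worth at least the sum of all prices except the $m$ largest. Our algorithm keeps the $m$ largest prices in a list, and spends a price only when that price leaves the list.

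For $q\in(0,1]$ and $s\in[0,1]$, define

$$U_q(s)=\begin{cases}s,&s\le q,\\ q+q\ln(s/q),&s\ge q.\end{cases}$$

This function is concave, increasing and continuously differentiable, with $U_q'(s)=q/\max\{q,s\}\in[q,1]$. It is the proportional-fairness utility of Kelly, Maulloo and Tan [3], with its slope capped at one.

> **Algorithm 1.**
>
> **Input:** a set $P$ of accounts and, for each $a\in P$, a list size $m_a\in\{1,\dots,T\}$, an initial price $\rho_a\in(0,1]$ and a weight $Y_a\ge0$.
>
> Initialize each list $Q_a$ with $m_a$ copies of $\rho_a$. For $t=1,\dots,T$:
>
> 1. Set $q_{a,t}=\min Q_a$ for each $a\in P$.
> 2. Choose $x(t)\in\arg\min_{x\in\mathcal X_t}\big\{g_t(x)-\sum_{a\in P}Y_aU_{q_{a,t}}(1-v_{a,t}(x))\big\}$.
> 3. Set $s_{a,t}=1-v_{a,t}(x(t))$ and $y_{a,t}=q_{a,t}/\max\{q_{a,t},s_{a,t}\}$.
> 4. Replace one copy of $q_{a,t}$ in $Q_a$ by $y_{a,t}$.

Each slot requires one convex program. The following lemma holds for any compact convex action sets and any continuous convex functions $g_t$ and $v_{a,t}$ with $v_{a,t}\in[0,1]$.

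**Lemma 1.** *Let $x$ be the output of Algorithm 1 and put $b_a=m_a/T$. Let $x'$ be any feasible sequence with $u_a(x')\le b_a$ for all $a\in P$. Then, for every $\tau\le T$,*

$$\frac1T\sum_{t\le\tau}\big[g_t(x(t))-g_t(x'(t))\big]\le\sum_{a\in P}Y_ab_a\rho_a. \tag{3}$$

*Moreover,*

$$G(x)+\sum_{a\in P}Y_a\big(u_a(x)-1+\rho_a^{\,b_a}\big)^+\le G(x')+\sum_{a\in P}Y_ab_a\rho_a. \tag{4}$$

*Proof.* Write $s'_{a,t}=1-v_{a,t}(x'(t))$. At the point $(1-\alpha)x(t)+\alpha x'(t)$, the energy cost is at most $(1-\alpha)g_t(x(t))+\alpha g_t(x'(t))$. The headroom there is at least $(1-\alpha)s_{a,t}+\alpha s'_{a,t}$. Comparing this point with the minimizer in Step 2 and letting $\alpha\downarrow0$ gives

$$g_t(x(t))-g_t(x'(t))\le\sum_{a\in P}Y_a\,y_{a,t}\,(s_{a,t}-s'_{a,t}). \tag{5}$$

Fix an account and drop its index. Put $d_t=(q_t-s_t)^+$. Checking the cases $s_t\ge q_t$ and $s_t<q_t$, we find

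$$y_ts_t=q_t-d_t,\qquad s_t+d_t=q_t/y_t. \tag{6}$$

Let $Q$ be the list after slot $\tau$, and let $p=\min Q$. The minimum of the list never decreases, because $y_t\ge q_t$. Thus every $y_t>p$ with $t\le\tau$ is still in $Q$. The numbers $1-s'_t$ lie in $[0,1]$ and sum to at most $m$, so

$$\sum_{t\le\tau}y_t(1-s'_t)\le mp+\sum_{t\le\tau}(y_t-p)^+\le\sum_{y\in Q}y=m\rho+\sum_{t\le\tau}(y_t-q_t).$$

Hence $\sum_{t\le\tau}y_ts'_t\ge\sum_{t\le\tau}q_t-m\rho$. By the first identity in (6),

$$\sum_{t\le\tau}y_t(s_t-s'_t)\le m\rho-\sum_{t\le\tau}d_t. \tag{7}$$

Summing (5) and using $d_t\ge0$ proves (3).

Slot $t$ multiplies the product of the list entries by $y_t/q_t$. This product starts at $\rho^m$ and never exceeds one, so $\prod_{t\le T}(q_t/y_t)\ge\rho^m$. The second identity in (6) and the AM–GM inequality give

$$1-u(x)+\frac1T\sum_td_t=\frac1T\sum_t\frac{q_t}{y_t}\ge\rho^{m/T}.$$

Therefore $\frac1T\sum_td_t\ge(u(x)-1+\rho^b)^+$. Substituting this into (7) with $\tau=T$ and summing (5) proves (4). ∎

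To state the guarantees, define for $b\in(0,1)$

$$\sigma(b)=N^{-b/(1-b)},\qquad \Phi_N(b)=(1-b)\big(1-\sigma(b)\big),\qquad \Gamma_N=\max_{0<b<1}\Phi_N(b).$$

Our usual initial price is $\rho(b)=N^{-1/(1-b)}$, which satisfies

$$\rho(b)^b=N\rho(b)=\sigma(b). \tag{8}$$

The first theorem uses the same information and the same benchmark as Theorem 1 of [1].

**Theorem 1.** *Each of the following bounds is achieved on every input by a deterministic online algorithm.*

*(a) For any integer $m\ge1$ with $b=m/T\le1/4$,*

$$\mathrm{cost}(x)\le\mathrm{cost}(x^*)+\big(1-4b(1-b)\sigma(b)\big)R.$$

*(b) There are absolute constants $N_0$ and $C_0$ such that, for all $N\ge N_0$ and all $T$,*

$$\mathrm{cost}(x)\le\mathrm{cost}(x^*)+\Big(1-\frac{\ln\ln N-3\ln\ln\ln N-C_0}{\ln N}+\frac1T\Big)R.$$

Lemma 1 needs a budget, and the footprints of $x^*$ are unknown. Part (a) constructs artificial footprints whose budget is known in advance. Part (b) mixes $x^0$ with several lightly weighted copies of Algorithm 1, each protecting a different set of regions. The proof is in Appendix B.

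When the operator specifies the budget, Algorithm 1 applies directly.

**Theorem 2.** *Algorithm 1 can be tuned to give either of the following guarantees.*

*(a) Given $b=m/T\in(0,1)$, every feasible $x'$ with $u_a(x')\le b$ for all accounts satisfies*

$$\mathrm{cost}(x)\le G(x')+F(b\mathbf 1)+\Phi_N(b)R.$$

*(b) Given impact levels $\ell_k\ge F_k(0)$, every feasible $x'$ with $F_k(u(x'))\le\ell_k$ for $k\in\{c,w\}$ satisfies*

$$\mathrm{cost}(x)\le G(x')+R_c\ell_c+R_w\ell_w+(\Gamma_N+1/T)R.$$

*In particular, if the two levels are those of $x^*$, the gap is at most $(\Gamma_N+1/T)R$.*

The proof is in Appendix C. In both theorems the benchmark's energy cost has coefficient one, so the gaps do not depend on electricity prices.

## 4 Worst-Case Evaluation

### 4.1 Methodology

We evaluate the guarantees against explicit hard instances. They are an $r$-ary, capacitated version of the nested construction of Azar, Naor and Rom [4].

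**Theorem 3.** *Let $K,r\ge2$ be integers with $r^{K-1}\le N$ and $K\le T$, and put $m=\lfloor T/K\rfloor$. Every online algorithm, possibly randomized, has an instance with linear costs and footprints on which*

$$\mathbb E\,\mathrm{cost}(x)-\mathrm{cost}(x^*)\ge\frac mT(K-1)\Big(1-\frac1r\Big)R.$$

*This holds even if the algorithm is told $u(x^*)$ in advance.*

*Proof.* Place $r^{K-1}$ data centers of capacity one at the leaves of a complete $r$-ary tree of depth $K-1$. The other data centers receive no work. Put a gateway at every node, connected to the leaves of its subtree. Let $g_t$ be the total load, so that all feasible sequences have the same energy cost. Let both normalized footprints of a data center equal its load, and take $\mathcal H_{i,k}(z)=\theta z$. The equity cost is then $R$ times the largest time-averaged load.

Choose a leaf $I$ uniformly at random. The input has stages $j=0,\dots,K-1$ of $m$ slots each, followed by empty slots. In each slot of stage $j\le K-2$, the depth-$j$ ancestor of $I$ receives workload $(1-1/r)r^{K-1-j}$. In each slot of the last stage, the gateway at $I$ receives workload one.

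During stage $j\le K-2$, conditional on everything the algorithm has seen, $I$ is uniform among the $r^{K-1-j}$ leaves of the active subtree. Its expected load per slot is therefore $1-1/r$. Including the last stage, its expected time-averaged load is

$$\frac mT\big[(K-1)(1-1/r)+1\big].$$

Offline, serve stage $j\le K-2$ on the leaves of its subtree that lie outside the next subtree, and serve the last stage on $I$. Each leaf is fully loaded during exactly one stage, so its average load is $m/T$. This schedule is perfectly balanced, hence optimal, and its footprint vector does not depend on $I$. Subtracting proves the bound on average over $I$, and hence for some $I$. ∎

### 4.2 Results

If $K$ divides $T$ and $N=r^{K-1}$, the lower bound equals $\Phi_N(1/K)R$. On these instances $x^*$ meets the budget $b=1/K$, and $\mathrm{cost}(x^*)=G(x^*)+F(b\mathbf 1)$. Thus **Theorem 2(a) is exactly optimal** for these parameters.

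Let $V(N,T)$ be the infimum, over online algorithms without side information, of the worst-case expected gap divided by $R$.

**Corollary 1.** *Uniformly over $T\ge\ln^2N$, as $N\to\infty$,*

$$V(N,T)=1-\frac{\ln\ln N+O(\ln\ln\ln N)}{\ln N}.$$

*Proof.* The upper bound is Theorem 1(b). For the lower bound, put $L=\ln N$, $r=\lfloor L\rfloor$ and $K=\lfloor L/\ln L\rfloor+1$. Then $r^{K-1}\le N$, and Theorem 3 gives

$$V(N,T)\ge\Big(1-\frac KT\Big)\Big(1-\frac1K\Big)\Big(1-\frac1r\Big)\ge1-\frac{\ln L+O(1)}{L}.\qquad∎$$

Table 1 evaluates the bounds for moderate $N$.

| $N$ | Bound (2) is at least | Theorem 1(a), $b=1/5$ | Known impact levels, $\Gamma_N$ | Lower bound |
|---|---|---|---|---|
| 10 | 4.07 | 0.641 | 0.471 | 0.450 |
| 16 | 4.76 | 0.680 | 0.507 | 0.500 |
| 100 | 8.77 | 0.798 | 0.603 | 0.600 |

*Table 1. Gaps in units of $R$, for $MD\ge R$ and $T$ divisible by 30. The $\Gamma_N$ column omits the term $1/T$. The lower bounds use $(K,r)=(2,10),(3,4),(3,10)$.*

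## 5 Related Work

The closest results are the upper bound (2) from [1] and the $\Omega(1)$ lower bound from [2]. The positive results of [2] restrict how much the benchmark's footprints vary between time frames. Theorem 1 places no restriction on the benchmark, and Theorem 2 restricts only its averages over the whole horizon. For i.i.d. inputs, dual methods achieve a vanishing gap [5, 6].

Online load balancing has logarithmic competitive ratios for the maximum load [4, 7], with extensions to other norms and convex objectives [8, 9]. Kesselheim, Molinaro, Patton and Singla [10] derive such ratios by bounding the running maximum of a dual martingale. Charging the benchmark at the largest multiplier is a standard step in this literature, and Lemma 1 refines it to the $m$ largest multipliers. A ratio of order $\ln N$ becomes vacuous once the optimal normalized load reaches order $1/\ln N$, so it does not yield the $\ln\ln N$ term. In contrast, the load bound $b+\Phi_N(b)$ in Theorem 2(a) is below both $b(1+\ln N)$ and one for every $b\in(0,1)$.

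Banerjee, Deo-Campo Vuong and Kleinberg [11] prove that water-filling is exactly minimax optimal, including for additive regret, when requests are polymatroid bases and objectives are symmetric. Our upper bounds also allow energy prices and footprint intensities that vary with location and time, and impact functions that vary by region.

The function $\Phi_N$ has an antecedent in probability. A $[0,1]$-valued martingale $X_0,\dots,X_n$ with mean $p$ satisfies the sharp inequality $\mathbb E\max_jX_j\le p+np(1-p^{1/n})$ (Hill and Kertz [12]; see also Dubins and Pitman [13]). At $p=1/N$ and $n=K-1$, multiplying the right-hand side by $N/K$ gives $1/K+\Phi_N(1/K)$. In our lower bound, the posterior probability that a given leaf is $I$ attains this inequality. Our proofs do not rely on it.

## 6 Concluding Remarks

We have determined the optimal worst-case gap for equity-aware GLB asymptotically, including the leading constant of its distance from $R$. With a footprint budget, we have determined it exactly on an infinite family of parameters.

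The exact gap for fixed $N$ without side information remains open. Theorem 1(b) requires very large $N$, and for ten data centers our bounds leave the interval $[0.45R,\,0.641R]$. We have not evaluated the algorithms on workload traces.

## Appendix

## A Extension to Nonconvex Energy Models

Suppose that $g_t$ and $v_{a,t}$ are merely continuous. Run any of our algorithms on the convex hull of

$$\{(g_t(x),(v_{a,t}(x))_a):x\in\mathcal X_t\},$$

using the coordinates as the energy cost and footprints. Every original benchmark remains feasible. Each selected point is the mean outcome of a finitely supported distribution on $\mathcal X_t$. Sample the actual decision from this distribution, independently across slots.

For a fixed input, sampling preserves the expected energy cost. By Hoeffding's lemma, each $u_a-\mathbb Eu_a$ is sub-Gaussian with variance proxy $1/(4T)$. Hence

$$\mathbb E\max_i\,(u_{i,k}-\mathbb Eu_{i,k})^+\le\sqrt{\ln(N+1)/(2T)}.$$

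By (1), Theorems 1 and 2 hold in expectation with the additional term $R\sqrt{\ln(N+1)/(2T)}$.

## B Proof of Theorem 1

Write $u^*=u(x^*)$.

### B.1 Part (a)

Put $\delta=4b\le1$ and $\sigma=\sigma(b)$. Following [1], add an auxiliary vector $z\in[0,1]^{2N}$ to each decision and charge the per-slot cost $g_t(x)+F(z)$. We give the enlarged decision the artificial footprints

$$\varphi_{a,t}(x,z)=\frac{\big(v_{a,t}(x)-z_a-1+\delta\big)^+}{\delta}.$$

These are convex and lie in $[0,1]$. Run Algorithm 1 on the enlarged problem with all accounts, list size $m$, initial price $\rho(b)$ and weights $Y_{i,k}=\delta R_k$.

Consider the benchmark that plays $(x^*(t),u^*)$ in slot $t$. Its average per-slot cost is $\mathrm{cost}(x^*)$. The convex function $v\mapsto(v-u^*_a-1+\delta)^+$ vanishes at $v=0$, so on $[0,1]$ it is at most $v(\delta-u_a^*)^+$. The benchmark's average artificial footprint is therefore at most

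$$\frac{u_a^*(\delta-u_a^*)^+}{\delta}\le\frac\delta4=b.$$

Thus Lemma 1 applies, whatever $u^*$ is.

Let $\hat\varphi_a$ and $\hat z$ be the time averages of the algorithm's artificial footprints and auxiliary vectors. Put $e_a=(\hat\varphi_a-1+\sigma)^+$. By (4), (8) and Jensen's inequality,

$$G(x)+F(\hat z)+\delta\sum_{i,k}R_ke_{i,k}\le\mathrm{cost}(x^*)+\delta b\sigma R. \tag{9}$$

The definition of $\varphi$ gives

$$u_a(x)-\hat z_a\le1-\delta+\delta\hat\varphi_a\le1-\delta\sigma+\delta e_a.$$

The last expression is nonnegative, so (1) yields

$$F(u(x))\le F(\hat z)+(1-\delta\sigma)R+\delta\sum_{i,k}R_ke_{i,k}.$$

Together with (9), this bounds the gap by $\big(1-\delta(1-b)\sigma\big)R$. ∎

### B.2 Part (b)

**Parameters.** Take $N$ sufficiently large, and set

$$L=\ln N,\quad\Lambda=\ln L,\quad b_0=\frac{\Lambda-3\ln\Lambda}{L},\quad m=\lfloor Tb_0\rfloor,\quad b=\frac mT.$$

If $m=0$, then $b_0<1/T$ and $x^0$ already satisfies the claim. Otherwise put

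$$\sigma=\sigma(b),\qquad s_0=(1-b)\sigma-b,\qquad\varepsilon=\frac{b}{(1-b)s_0},\qquad n=\lceil\Lambda\rceil.$$

We have $b\le b_0\le\Lambda/L$ and

$$\sigma\ge\sigma(b_0)=\exp\Big(-Lb_0-\frac{Lb_0^2}{1-b_0}\Big)=(1-o(1))\frac{\Lambda^3}{L}.$$

For large $N$, uniformly in $T$, it follows that $(1-b)s_0\ge\Lambda^3/(2L)$. Hence $0<\varepsilon\le2/\Lambda^2$ and $2n\varepsilon\le1$.

**Algorithm.** For each account $a=(i,k)$, let $\kappa_a=F_k(\mathbf 1)-h_a(1)\ge0$. For each type $k$ and each $j\in\{1,\dots,n\}$, simulate a copy of Algorithm 1 on the accounts

$$P_{k,j}=\{(i,k):\kappa_{i,k}\le jb/n\},$$

with list size $m$, initial price $\rho(b)$ and all weights equal to $R$. By (8), every copy satisfies

$$\sum_{a\in P_{k,j}}Y_ab_a\rho_a\le b\sigma R\le bR. \tag{10}$$

For a feasible sequence $x'$, define its excess energy cost by

$$\Delta_\tau(x')=\frac1T\sum_{t\le\tau}\big[g_t(x'(t))-g_t(x^0(t))\big].$$

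This quantity is nonnegative and nondecreasing in $\tau$. Let $x^{k,j}$ follow copy $(k,j)$ until the first slot in which doing so would raise its excess above $2bR$. In that slot and afterwards, let it follow $x^0$. The actual decision is

$$x(t)=(1-2n\varepsilon)\,x^0(t)+\varepsilon\sum_{k,j}x^{k,j}(t).$$

This decision is feasible and is computed online. By convexity,

$$\Delta_T(x)\le4n\varepsilon bR. \tag{11}$$

**Lemma 2.** *Let $\gamma=b(1-1/n)$. If $\Delta_T(x^*)\le bR$, then $F_k(u(x))-F_k(u^*)\le1-\gamma$ for both types $k$.*

*Proof.* Fix $k$ and put $\beta=F_k(u^*)-F_k(\mathbf 1)+1$, which is nonnegative by (1). We must show that every account $a$ of type $k$ satisfies

$$h_a(u_a(x))\le F_k(\mathbf 1)-(\gamma-\beta). \tag{12}$$

If $\beta\ge\gamma$, this follows from monotonicity. Otherwise let $j$ be the largest integer with $jb/n+\beta\le b$. Then $1\le j\le n$ and $jb/n>\gamma-\beta$.

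If $a\notin P_{k,j}$, then $\kappa_a>\gamma-\beta$. Since $h_a(u_a(x))\le h_a(1)=F_k(\mathbf 1)-\kappa_a$, inequality (12) holds.

If $a\in P_{k,j}$, then

$$h_a(1)-h_a(u_a^*)\ge F_k(\mathbf 1)-\kappa_a-F_k(u^*)=1-\beta-\kappa_a\ge1-b.$$

Since $h_a$ is 1-Lipschitz and nondecreasing, this implies

$$u_a^*\le b\qquad\text{and}\qquad h_a(1)-h_a(0)\ge1-b. \tag{13}$$

So $x^*$ meets all budgets of copy $(k,j)$. By (3) and (10), the excess of that copy never exceeds $\Delta_T(x^*)+bR\le2bR$. Hence $x^{k,j}$ follows the copy throughout.

Now $G(x^*)-G(x^{k,j})\le\Delta_T(x^*)\le bR$. By (4) and (10), every $a\in P_{k,j}$ satisfies

$$u_a(x^{k,j})-1+\sigma\le b+b\sigma,$$

that is, $1-u_a(x^{k,j})\ge s_0$. Headroom is concave and nonnegative, so $1-u_a(x)\ge\varepsilon s_0$. By convexity of $h_a$ and (13),

$$h_a(u_a(x))\le h_a(1)-\big(1-u_a(x)\big)\big(h_a(1)-h_a(0)\big)\le F_k(\mathbf 1)-(1-b)\varepsilon s_0=F_k(\mathbf 1)-b.$$

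Since $b\ge\gamma-\beta$, this proves (12). ∎

To finish the proof of the theorem, write the gap as

$$\mathrm{cost}(x)-\mathrm{cost}(x^*)=\Delta_T(x)+\big[F(u(x))-F(u^*)-\Delta_T(x^*)\big].$$

If $\Delta_T(x^*)\le bR$, the bracket is at most $(1-\gamma)R$ by Lemma 2. Otherwise it is at most $(1-b)R\le(1-\gamma)R$ by (1). With (11), the gap is at most

$$\big(1-b+b(1/n+4n\varepsilon)\big)R.$$

Finally, $b\ge b_0-1/T$ and $b(1/n+4n\varepsilon)=O(b/\Lambda)=O(1/L)$, which gives the stated bound. ∎

## C Proof of Theorem 2

Run Algorithm 1 with all accounts and weights $Y_{i,k}=R_k$. For every account,

$$(u_a(x)-b_a)^+\le(1-b_a-\rho_a^{\,b_a})^++(u_a(x)-1+\rho_a^{\,b_a})^+.$$

Write $\mathbf b=(b_a)_a$. Combining this inequality with (1) and (4) shows that, whenever $u(x')\le\mathbf b$,

$$\mathrm{cost}(x)\le G(x')+F(\mathbf b)+\sum_kR_k\Big[\max_i\big(1-b_{i,k}-\rho_{i,k}^{\,b_{i,k}}\big)^++\sum_ib_{i,k}\rho_{i,k}\Big]. \tag{14}$$

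Since $N\ge3$, we have $N^{b/(1-b)}\ge1+b/(1-b)=1/(1-b)$. Therefore

$$1-b-\sigma(b)\ge0\qquad\text{for all }b\in(0,1). \tag{15}$$

**Part (a).** Take $m_a=m$ and $\rho_a=\rho(b)$. By (8) and (15), each bracket in (14) equals $1-b-\sigma(b)+b\sigma(b)=\Phi_N(b)$.

**Part (b).** For $a=(i,k)$, let

$$\beta_a=\max\{s\in[0,1]:h_a(s)\le\ell_k\},\qquad m_a=\max\{1,\lceil T\beta_a\rceil\}.$$

Every benchmark in the statement satisfies $u(x')\le\mathbf b$. Also $F_k(\mathbf b)\le\ell_k+1/T$, because $b_a\le\beta_a+1/T$. It remains to choose initial prices for which each bracket in (14) is at most $\Gamma_N$.

The function $\Phi_N$ is positive on $(0,1)$ and tends to zero at both ends, so it has an interior maximizer $b_*$. Set

$$\xi=b_*\rho(b_*),\qquad\rho_a=\min\{1,\xi/b_a\}.$$

Then $\sum_ib_{i,k}\rho_{i,k}\le N\xi=b_*\sigma(b_*)$.

We claim that $b_*$ minimizes $f(s)=s+(\xi/s)^s$ on $[\xi,1]$. Differentiating gives

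$$f'(s)=1-(\xi/s)^s\big(1+\ln(s/\xi)\big),\qquad f''(s)=(\xi/s)^s\Big[\big(1+\ln(s/\xi)\big)^2-\frac1s\Big].$$

We have $f'(\xi)=0$ and

$$f'(b_*)=1-\sigma(b_*)\Big(1+\frac{\ln N}{1-b_*}\Big)=-\Phi_N'(b_*)=0.$$

The bracket in $f''$ is strictly increasing in $s$ and negative at $s=\xi$. Thus $f''$ changes sign at most once, from negative to positive. Since $\xi<b_*$, it follows that $f'\le0$ on $[\xi,b_*]$ and $f'\ge0$ on $[b_*,1]$. This proves the claim.

If $b_a\ge\xi$, the claim gives

$$1-b_a-\rho_a^{\,b_a}=1-f(b_a)\le1-b_*-\sigma(b_*).$$

If $b_a<\xi$, then $\rho_a=1$ and $1-b_a-\rho_a^{\,b_a}$ is negative. By (15), each bracket in (14) is therefore at most

$$1-b_*-\sigma(b_*)+b_*\sigma(b_*)=\Gamma_N.\qquad∎$$
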